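\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title[Size of approximately time-optimal controllers]{The Size of Approximately Time-Optimal Symbolic Controllers for the Double Integrator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Symbolic controllers are commonly stored as ordered binary decision diagrams (BDDs). We ask how many nodes are needed to steer the double integrator into a square within $\varepsilon$ of the minimum time, when the designer chooses the sampling time, the dyadic grid and the variable order. For controllers whose switching curve has bounded length, the answer is $\varepsilon^{-1/3}$ up to logarithmic factors. More generally, switching length $\Lambda$ forces $(\Lambda\varepsilon)^{-1/3}$ nodes, up to such factors. Some restriction of this kind is necessary. With intermediate input levels and a noise-free plant, polylogarithmically many nodes suffice, because a static feedback can use the last digits of the velocity as working memory. The lower bound rests on a theorem about digitized curves that holds for every variable order. That theorem also shows that the most significant bit of $n$-bit multiplication needs $2^{2n/3}/n^{O(1)}$ nodes.
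\end{abstract}

\maketitle

\section{Introduction}

A symbolic controller is a table that assigns inputs to the cells of a grid. Mazo and Tabuada~\cite{MT} showed how to synthesize approximately time-optimal controllers of this kind, together with bounds on the time to reach the target. They store the table as a BDD, from which hardware or software can be generated. In their first example, a double integrator steered into a square, the controller occupies one megabyte. In this paper we ask how much storage that control problem demands, whatever method is used to solve it.

Earlier work on storage starts from a given controller and compresses it. Girard~\cite{Girard} resolves nondeterminism so as to shrink a decision diagram. Zapreev, Verdier and Mazo~\cite{ZVM} prove that doing this optimally is NP-complete and propose heuristics, and decision trees are learned in~\cite{dt}. On the side of accuracy, Reissig and Rungger~\cite{RR} prove that symbolic optimal control converges as the abstraction is refined, and Delimpaltadakis and Gleizer~\cite{DG} bound the number of states of an accurate abstraction from below. A count of states says little about a BDD, which can be exponentially smaller than its table. We know of no earlier bounds that determine BDD size in terms of the loss of optimality.

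Our contribution has three parts. All of them concern the plant and the target of that example.

\begin{itemize}
\item Every controller that loses at most $\varepsilon$ units of time and has switching length $\Lambda$ needs $(\Lambda\varepsilon)^{-1/3}$ nodes, up to logarithmic factors, in every variable order.

\item For bounded $\Lambda$ this is attained, up to logarithmic factors, by a bang-bang controller. Its switching curve is a staircase in which the accuracy of the $i$-th corner depends on the power of two dividing $i$. Tabulating the optimal feedback on the same grid takes at least roughly $\varepsilon^{-2/3}$ nodes.

\item If $\Lambda$ is unrestricted, polylogarithmic size is possible with inputs quantized in steps of $0.1$. This construction relies on the absence of noise.
\end{itemize}

The main tool is Theorem~\ref{thm:curve}. It says that a BDD describing almost exactly the region under a curved arc in an $N\times N$ grid has at least $N^{2/3}/(\log N)^{O(1)}$ nodes. Its proof counts subfunctions, following Bryant~\cite{Bryant}, and counts collisions of digits, in the spirit of Woelfel~\cite{Woelfel}. Applied to a hyperbola, it gives the lower bound $2^{2n/3}/n^{O(1)}$ for the most significant bit of multiplication. Bollig~\cite{B08} proved the first exponential bound for that function in arbitrary order. To our knowledge, later work~\cite{B11,BG} has not gone beyond the exponent $n/45$, and the best upper bound is $O(2^{4n/5})$~\cite{BK}. The third construction uses Barrington's theorem~\cite{Barrington}. The idea of passing information through the state of a plant goes back at least to Witsenhausen~\cite{Wits}.

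Section~\ref{sec:prelim} collects the background. Section~\ref{sec:lower} states the problem and proves the lower bound, and Section~\ref{sec:upper} builds the two controllers. Two examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:disc} discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Logarithms have base two, and $d_+=\max\{d,0\}$. If $h$ is a power of two, an \emph{$h$-square} is a set $[ih,(i+1)h)\times[jh,(j+1)h)$ with $i,j\in\Z$.

\subsection{Decision diagrams}
All BDDs are ordered, and their size is the number of nodes, sinks included. We use three standard facts~\cite{Wegener}.
\begin{itemize}
\item Fixing or complementing variables does not increase the size.
\item The number of distinct subfunctions obtained by fixing a given initial segment of the order is at most the size.
\item An automaton that reads $D$ variables in a fixed order, with at most $S$ states after each, yields a BDD of size $O(DS)$.
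\end{itemize}

\subsection{The double integrator}
The plant is $\dot x=v$, $\dot v=u$, and the target is $W=[-1,1]^2$. Let $T(z)$ be the minimum time from $z=(x,v)$ to $W$ under measurable inputs with $|u|\le1$. Put
\[
d(x,v)=-x-\tfrac12(1+v^2),\qquad H=\{v\ge1,\ d\ge-2\},\qquad \psi(x)=\sqrt{-1-2x}.
\]
In $H$ it is optimal to accelerate until $d\le0$ and then to brake. The switching curve is thus $v=\psi(x)$, and
\[
T=2\sqrt{v^2+d_+}-v-1\quad\text{on }H.
\]
Indeed, a trajectory that is in $W$ at time $t$ has $t\ge v-1$, and its velocity at time $s$ is at most $\min\{v+s,1+t-s\}$. Integrating and using $x(t)\ge-1$ gives $(v+1+t)^2/4\ge v^2+d$.

The rest of the synthesis is equally classical~\cite{Pontryagin}. It is odd under $z\mapsto-z$. Outside $W\cup H\cup(-H)$, the optimal input is $-\operatorname{sign}v$ if $|v|\ge1$ and $-\operatorname{sign}x$ if $|v|<1$.

Along any trajectory in $H$ we have, almost everywhere,
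\begin{equation}\label{eq:loss}
\dot d=-v(1+u),\qquad
1+\dot T=\begin{cases}(1-u)\bigl(1-v/\sqrt{v^2+d}\,\bigr)&\text{if }d>0,\\ 1+u&\text{if }d\le0.\end{cases}
\end{equation}
The second expression is the rate at which time is lost.

\section{Time-optimal control and decision diagrams}\label{sec:lower}

\subsection{Problem definition}
We fix the state set $X=[-32,32)^2$, the initial set $X_0=[-6,6]^2$ and the input set $U=\{-1,-0.9,\dots,0.9,1\}$.

\begin{definition}[Controller]
A controller $K$ consists of a sampling time $\tau>0$, a power of two $\eta\le1$, and a set of enabled inputs from $U$ for each \emph{cell}, that is, each $\eta$-square in $X$. At every multiple of $\tau$, an input enabled in the current cell is selected and held for one period. If there is none, the trajectory stops. The controller is \emph{$\varepsilon$-optimal} if, for every $z\in X_0$, every maximal trajectory from $z$ meets $W$ by time $T(z)+\varepsilon$.
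\end{definition}

We measure the first contact of the continuous trajectory with $W$. The entry time of~\cite{MT} only inspects sampling instants and so is never earlier. Our lower bound therefore applies to it too.

\begin{definition}[Size and switching length]
Encode a cell by the binary digits of $\lfloor(x+32)/\eta\rfloor$ and $\lfloor(v+32)/\eta\rfloor$, and an input by five bits. The \emph{size} $|K|$ is the least size, over all variable orders, of a BDD for the relation ``the input is enabled in the cell''.

Let $G$ be the set of states at which $+1$ is enabled. The \emph{switching length} $\Lambda(K)$ is the least $\Lambda\ge1$ such that the $r$-neighborhood of $\partial G$ has area at most $\Lambda r$ for all $0<r\le1$.
\end{definition}

If $\partial G$ lies in a bounded number of connected sets of total length $\ell$, then $\Lambda(K)=O(1+\ell)$.

\begin{problem}
Determine the least size of an $\varepsilon$-optimal controller.
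\end{problem}

\begin{theorem}\label{thm:main}
There is a constant $C$ such that the following hold for $0<\varepsilon\le1/2$.
\begin{enumerate}
\item Every $\varepsilon$-optimal controller satisfies
\[
|K|\ge\frac{(\Lambda(K)\,\varepsilon)^{-1/3}}{C\log^C(1/\varepsilon)}.
\]
\item There is a deterministic $\varepsilon$-optimal controller that uses only the inputs $\pm1$ and has $\Lambda(K)\le C$ and $|K|\le C\varepsilon^{-1/3}\log^{7/3}(1/\varepsilon)$.
\item There is a deterministic $\varepsilon$-optimal controller with $|K|\le C\log^C(1/\varepsilon)$.
\end{enumerate}
\end{theorem}

\subsection{Digitized curves}
Throughout this subsection $c\in(0,1)$ is fixed, $n=3m$ is large, $N=2^n$, and $\varphi:[0,N]\to[0,N)$ is a $C^2$ function with
\begin{equation}\label{eq:curved}
c\le\varphi'\le1,\qquad|\varphi''|\ge c/N.
\end{equation}
Implied constants depend only on $c$, and $Y\lessapprox Z$ means $Y\le n^{O(1)}Z$. The digitized curve is
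\[
\Gamma=\{(s,\lfloor\varphi(s)\rfloor):s=0,\dots,N-1\}.
\]
The \emph{distance} between $p,p'\in\Gamma$ is $|p_1-p_1'|$. They are \emph{at scale $i$} if it lies in $[2^i,2^{i+1})$. Note that $c|p_1-p_1'|-1\le|p_2-p_2'|\le|p_1-p_1'|$.

A grid point has $2n$ binary digits. The two of weight $2^l$ are said to have \emph{level} $l$. Fix any order of the digits. A \emph{cut} $(A,B)$ splits the order into an initial segment $A$ and the rest $B$, and so splits each point as $p=p_A+p_B$. Points $p,p'\in\Gamma$ are \emph{$A$-twins} if $p_A=p'_A$, and \emph{$B$-twins} if $p_B=p_B'$. For a cut we put
\[
\omega(l)=\#\{\text{digits in $B$ of level}<l\}-l,\qquad\beta=\max_{0\le l\le m}\omega(l).
\]
The function $\omega$ is $1$-Lipschitz and $\omega(0)=0$, so $0\le\beta\le m$.

For $r\le i$, let $\nu_{r,i}(p)$ be the number of distinct values of $\lfloor p'/2^r\rfloor$, taken coordinatewise, among the $A$-twins $p'$ of $p$ at scale $i$. Let $\mu_i(p)$ be the number of $B$-twins of $p$ within distance $L_i=(2/c)2^{n-i}$.

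\begin{lemma}\label{lem:count}
All but $O(N/n)$ points $p\in\Gamma$ satisfy the following, for every cut and all integers $0\le r\le t\le i<n$:
\begin{enumerate}
\item[(a)] $\nu_{r,i}(p)\lessapprox2^{\omega(i)-\omega(r)}$, provided that $2(i-r)\le n-i$;
\item[(b)] $\nu_{r,i}(p)\lessapprox2^{i-r+2(\omega(t)-\omega(r))}$;
\item[(c)] $\mu_i(p)\lessapprox2^{(t-\omega(t))/2}+2^{n-i-t-\omega(t)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are $O(n^4)$ choices of the cut and of $r,t,i$. It suffices to prove each bound, for one such choice, outside $O(N/\kappa)$ points, where $\kappa=n^5$. Write $\bar p=\lfloor p/2^r\rfloor$ and $J=2^{i-r}$. Curvature enters through the following fact, valid for every $r\ge0$.

\smallskip
$(*)$ \emph{Let $\Delta\in\Z^2$ with $\Delta_1\ne0$. The points $p\in\Gamma$ for which $\bar p'-\bar p=\Delta$ for some $p'\in\Gamma$ lie over an interval of length at most $6N/(c|\Delta_1|)$.}
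\smallskip

Indeed, such a point satisfies $|\varphi(p_1+2^r\Delta_1)-\varphi(p_1)-2^r\Delta_2|\le3\cdot2^r$. As a function of $p_1$, the expression inside the bars has a derivative of constant sign and of modulus at least $c2^r|\Delta_1|/N$.

(a) The hypothesis says that $2^r\le N/J^3$. We first count the pairs $p,p'\in\Gamma$ within distance $6N/(cJ)$ for which $\Delta=\bar p'-\bar p$ lies in $J\Z^2$. At most $2^rN$ of them have $\Delta_1=0$. Otherwise $|\Delta_1|=Jq$ with $1\le q=O(N/(2^rJ^2))$. For each $q$ there are $O(q)$ vectors $\Delta$, then $O(N/(Jq))$ points $p$ by $(*)$, and then at most $2^r$ points $p'$. The total is $O(N^2/J^3)$. Discard the $O(N/\kappa)$ points $p$ that have more than $\kappa N/J^3$ such partners $p'$.

If $p'$ is an $A$-twin of $p$ at scale $i$, then $\Delta=\bar p'-\bar p$ satisfies $J\le|\Delta_1|\le2J$ and $|\Delta_2|\le2J$. Fix one of the $J^2$ residues of $\bar p$ modulo $J$. Since $B$ has $i-r+\omega(i)-\omega(r)$ digits with level in $[r,i)$, there are $O(J2^{\omega(i)-\omega(r)})$ possibilities for $\Delta$. Given the residue and $\Delta$, fact $(*)$ leaves at most $\kappa N/J^3$ undiscarded points $p$. Hence $\nu_{r,i}$ sums to $O(\kappa N2^{\omega(i)-\omega(r)})$ over the undiscarded points. Markov's inequality gives (a).

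(b) Modulo $2^{t-r}$, the vector $\Delta$ of a twin is determined by the digits of $p$ and $p'$ that lie in $B$ and have level in $[r,t)$. This leaves at most $4^{t-r+\omega(t)-\omega(r)}$ residues, each with $O(4^{i-t})$ lifts. By $(*)$, each $\Delta$ occurs for $O(N/J)$ points. Multiply these numbers and apply Markov's inequality.

(c) The set $A$ has $a=t-\omega(t)$ digits of level below $t$. Name the two coordinates $e$ and $f$ so that they contain $a_e\le a/2$ and $a_f=a-a_e$ of these digits. Call $p$ and $p'$ \emph{strong twins} if $p_e\equiv p_e'\pmod{2^t}$ and they agree on the digits of $B$ of level below $t$.

We count the pairs of strong twins within distance $L_i$, now writing $\Delta=p'-p$. There are $O(N)$ pairs with $\Delta_e=0$. Otherwise $|\Delta_e|=2^tq$ with $1\le q\le L_i/2^t$, and then $|\Delta_1|\ge2^tq$ and $|\Delta_f|=O(2^tq)$. For each of the $2^t$ residues of $p_f$ modulo $2^t$ there are $O(q2^{a_f})$ choices of $\Delta$.

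By $(*)$ with $r=0$, the vector $\Delta$ confines $p$ to an interval of length $O(N/(2^tq))$. Each value of $p_f$ is taken $O(1)$ times on $\Gamma$, and $4^tq\le2^tL_i=O(N)$. So $O(N/(4^tq))$ points over this interval have the given residue. Summing over $q$ gives $O(N+NL_i2^{a_f-2t})$ pairs. Thus all but $O(N/\kappa)$ points have at most $\kappa(1+L_i2^{a_f-2t})$ strong twins within distance $L_i$.

Finally, split $[0,N)$ into intervals of length $L_i$, the last possibly shorter. Take one such interval $I$ and prescribe the digits of $B$ of level below $t$. Let $S$ be the set of points with these digits over $I$ and its two neighbors. The points of $S$ over $I$ form at most $2^{a_e}$ classes of mutual strong twins. Discard the classes with fewer than $|S|/(\kappa2^{a_e})$ points. Over all choices this discards at most $3N/\kappa$ points. For the points that remain,
\[
\mu_i(p)\le|S|\le\kappa^2\bigl(2^{a_e}+L_i2^{a-2t}\bigr),
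\]
which is (c).
\end{proof}

We call the points of Lemma~\ref{lem:count} \emph{typical}. The three estimates combine into one in which the shape of the cut no longer appears.

\begin{lemma}\label{lem:key}
If a typical point $p$ has an $A$-twin at a scale $i\ge m$, then $\mu_i(p)\lessapprox2^{m-\beta}$.
\end{lemma}

\begin{proof}
Inequalities between exponents are understood up to $O(\log n)$, so we may ignore rounding. Choose $i_0\le m$ with $\omega(i_0)=\beta$, and note that $i_0\ge\beta$. Put $t_0=(4m-i-\beta)/2\ge0$. By (c), it suffices to find $t\le i$ with
\begin{equation}\label{eq:goal}
t-\omega(t)\le2(m-\beta)\qquad\text{and}\qquad3m-i-t-\omega(t)\le m-\beta.
\end{equation}
By hypothesis, $\nu_{r,i}(p)\ge1$ for all $r\le i$.

Suppose that $t_0\le i$, and take $t=t_0$. Both inequalities in~\eqref{eq:goal} then read
\[
\omega(t_0)\ge\beta-(i-\beta)/2.
\]
If $t_0\ge i_0$, then (b) with $r=i_0$ gives $\omega(t_0)\ge\beta-(i-i_0)/2$, which is enough. If $t_0<i_0$, the Lipschitz property gives $\omega(t_0)\ge\beta-(m-t_0)$. This is enough because $m-t_0=(i+\beta-2m)/2\le(i-\beta)/2$.

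Suppose that $t_0>i$, that is, $3i+\beta<4m$, and take $t=i$. Estimate (a) applies with $r=\max\{i_0,\lceil3(i-m)/2\rceil\}$ and gives
\[
\omega(i)\ge\omega(r)\ge\beta-(r-i_0)\ge\beta-2(i-m).
\]
This is the second inequality in~\eqref{eq:goal}. It also gives $i-\omega(i)\le3i-2m-\beta<2(m-\beta)$, which is the first.
\end{proof}

\subsection{Size bounds}

\begin{theorem}\label{thm:curve}
Let $n=3m$ be sufficiently large in terms of $c$, let $N=2^n$, and let $\varphi:[0,N]\to[0,N)$ be a $C^2$ function satisfying~\eqref{eq:curved}. Let $F$ be the indicator of $\{p_2\le\varphi(p_1)\}$ on $\{0,\dots,N-1\}^2$. If a Boolean function $g$ differs from $F$ at no more than $N/n^5$ points, then every BDD for $g$, in any order, has size at least $N^{2/3}/n^{O(1)}$.
\end{theorem}

\begin{proof}
Let the BDD have size $M$. We choose a cut, select many assignments of $A$ that see different pieces of the curve, and show that they require many nodes.

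\emph{The cut.} Let $\Gamma_0$ be the set of typical points with even ordinate. Since $\lfloor\varphi\rfloor$ skips no integer, $|\Gamma_0|\ge cN/3$. Apply Lemma~\ref{lem:count}(a) with $r=0$ and sum over $i<m$. For a suitable constant $C_1$, a typical point then has at most
\[
R=n^{C_1}2^\beta
\]
$A$-twins at distance less than $2^m$, itself included. The number $R$ does not increase as the cut advances.

A \emph{row} is a class of $A$-twins in $\Gamma_0$. Call it \emph{heavy} if it has more than $6nR$ points. At the first cut, $\Gamma_0$ is a single heavy row. At the last cut no row is heavy. Hence there is a cut at which at least $cN/(6n)$ points lie in a heavy row but cease to do so at the next cut. Fix this cut.

On passing to the next cut, each row splits into at most two. So at most $2N/n^2$ points see their row shrink by a factor greater than $n^2$. It follows that $\Omega(N/(n^4R))$ rows have size in $(6nR,6n^3R]$.

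Identify a row with the common part $a=p_A$ of its points. Let $\mathcal B$ be the set of all $B$-parts of grid points with even ordinate. For $b\in\mathcal B$ put
\[
g_a^0(b)=g(a+b),\qquad g_a^1(b)=g(a+b+(0,1)),
\]
and define $F_a^0,F_a^1$ in the same way. Let
\[
S_a=\{b\in\mathcal B:a+b\in\Gamma_0\},\qquad\tilde S_a=\{b\in\mathcal B:a+b\in\Gamma\}.
\]
Then $F_a^0-F_a^1$ is the indicator of $\tilde S_a$. Call $b$ an \emph{error} of $a$ if $g_a^0(b)\ne F_a^0(b)$ or $g_a^1(b)\ne F_a^1(b)$. Different rows involve disjoint sets of grid points, so at most $N/(n^5R)$ rows have more than $R$ errors. Removing them leaves a family $\mathcal A$ of $\Omega(N/(n^4R))$ rows with $6nR<|S_a|\le6n^3R$.

\emph{Few rows overlap.} For distinct $a,a'\in\mathcal A$, draw an arc $a\to a'$ if $|S_a\cap\tilde S_{a'}|>R$. Take any $b$ in this intersection. By the definition of $R$, the intersection also contains some $b'$ such that $a+b$ and $a+b'$ are at a scale $i\ge m$.

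The four points $a+b$, $a+b'$, $a'+b$, $a'+b'$ lie on $\Gamma$, and the alternating sum of their ordinates vanishes. The alternating sum of $\varphi$ at their abscissas therefore has modulus at most $2$. By~\eqref{eq:curved}, its modulus is at least $(c/N)|a_1-a_1'||b_1-b_1'|$. Hence $|a_1-a_1'|\le L_i$, and $a'+b$ is counted by $\mu_i(a+b)$.

By Lemma~\ref{lem:key}, summed over $i$, each $b\in S_a$ serves $\lessapprox2^{m-\beta}$ arcs out of $a$. Each arc is served by more than $R$ elements $b$, and $|S_a|\le6n^3R$. So all out-degrees are $\lessapprox2^{m-\beta}$. A directed graph with out-degrees at most $D$ has an independent set containing a fraction $1/(2D+1)$ of its vertices. We obtain a subfamily $\mathcal A'$ without arcs such that
\[
|\mathcal A'|\ge\frac{N}{n^{O(1)}\,2^\beta\,2^{m-\beta}}=\frac{N^{2/3}}{n^{O(1)}}.
\]

\emph{Counting nodes.} Form a multigraph with one edge for each $a\in\mathcal A'$, joining the functions $g_a^0$ and $g_a^1$. Each vertex is a subfunction at the cut, or the restriction of one to a value of the last digit of the ordinate. So there are at most $2M$ vertices.

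Suppose that $|\mathcal A'|\ge4M$. Then some subgraph has minimum degree at least three, and breadth-first search in it finds a cycle of length at most $2\log(2M)+2\le3n$. Loops and double edges count as cycles. Around the cycle,
\[
\sum\pm(g_a^0-g_a^1)=0
\]
for suitable signs. Fix a row $a$ of the cycle. By this identity, every $b\in S_a$ is an error of some row of the cycle or lies in $\tilde S_{a'}$ for another row $a'$ of the cycle. This gives $|S_a|\le3nR+3nR$, a contradiction. Therefore $M>|\mathcal A'|/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Write $\Lambda=\Lambda(K)$ and $D=100\sqrt{\Lambda\varepsilon}$. We may assume $D\le1$, since otherwise the bound is trivial. Let $Q=[-4,-3)\times[2,3)$, which lies in $H\cap X_0$. We claim that
\begin{equation}\label{eq:area}
\operatorname{area}\bigl(Q\cap(G\,\triangle\,\{d\ge0\})\bigr)=O(D).
\end{equation}

Let $z\in Q\setminus G$ with $d(z)\ge D$, and put $t_1=601\varepsilon/D\le D/16$. Up to time $t_1$, a trajectory from $z$ has $1.9\le v\le3.1$ and $D/2\le d\le3/2$. If it used only inputs $u\le0.9$, then by~\eqref{eq:loss} it would lose time at a rate of at least $d/300$, and so more than $\varepsilon$ in all. Hence it visits $G$ by time $t_1$, and $z$ is within $4t_1$ of $\partial G$.

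Let $z=(x,v)\in Q\cap G$ with $d(z)<0$, and consider a trajectory from $z$ that selects $+1$ whenever it can. Its velocity is at most $1$ at some time $t\le v-1+\varepsilon$, so $\int_0^t(1+u)\le\varepsilon$. Hence it leaves $G$ by time $\varepsilon/2$, and $z$ is within $2\varepsilon\le4t_1$ of $\partial G$.

The set in~\eqref{eq:area} is thus covered by the band $Q\cap\{0\le d<D\}$ and the $4t_1$-neighborhood of $\partial G$. Their areas add up to at most $D+4t_1\Lambda=O(D)$, which proves the claim.

For $N=2^n$ and $\theta\in(0,1)^2$, define
\[
g_\theta(p)=1_G\Bigl(-3-\frac{p_1+\theta_1}N,\ 2+\frac{p_2+\theta_2}N\Bigr),\quad
\varphi_\theta(s)=N\psi\Bigl(-3-\frac{s+\theta_1}N\Bigr)-2N-\theta_2.
\]
The function $g_\theta$ arises from the relation of $K$ by fixing some variables, complementing others and possibly adding unused ones. So it has a BDD of size at most $|K|$. For large $N$, the function $\varphi_\theta$ maps $[0,N]$ into $[0,N)$ and satisfies~\eqref{eq:curved} with $c=1/27$.

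Averaging over $\theta$ and using~\eqref{eq:area}, we find a $\theta$ for which $g_\theta$ differs from the indicator of $\{p_2\le\varphi_\theta(p_1)\}$ at no more than $C_2DN^2$ points, with $C_2$ a constant. Take the largest multiple $n$ of three with $C_2DN\le n^{-5}$. Then $n=O(\log(1/\varepsilon))$. If $n$ is large, Theorem~\ref{thm:curve} gives $|K|\ge D^{-2/3}/n^{O(1)}$. Otherwise $D$ is bounded below and the bound is trivial.
\end{proof}

\section{Small approximately time-optimal controllers}\label{sec:upper}

\subsection{A common criterion}
Both controllers are deterministic and are specified on the cells with $v\ge1$. We complete them by applying $+1$ on the cells in $\{|v|\le1,\ x\le0\}$ and by odd symmetry. The mirror image of a cell is a cell up to its edges, and no argument below depends on which of two opposite edges a cell contains. Let
\[
Z_+=\{1\le v\le1+\tau,\ x\le-1\},\qquad H'=H\cap\{x\ge-24\}.
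\]
In $H'$ we have $v<7.2$ and $x\le1$. Along a trajectory in $H'$, the position increases at speed at least one and $d$ does not increase. In particular such a trajectory lasts at most $25$ units of time.

\begin{lemma}\label{lem:crit}
Let $\tau\le1$. Suppose that the input is positive on the cells in $Z_+$, and is $-1$ wherever $v\ge1$ and $d<-3/2$. Suppose also that every piece of closed-loop trajectory in $H'$ satisfies
\begin{equation}\label{eq:crit}
\int_{d>0}(1-u)\,d\;dt+\int_{d\le0}(1+u)\,dt\le\gamma<\tfrac1{16}.
\end{equation}
Then the controller is $\gamma$-optimal.
\end{lemma}

\begin{proof}
A trajectory from $X_0$ follows the optimal one, with $|x|\le24$, until it meets $W$, the set $H'\cap\{d\ge-3/2\}$, or the mirror image of that set. By symmetry it suffices to treat the second case. By~\eqref{eq:loss} and~\eqref{eq:crit}, $d$ then stays above $-3/2-8\gamma>-2$. The rule on $Z_+$ keeps $v\ge1$ as long as $x<-1$. So the trajectory remains in $H'$ until it meets $W$. Since $1-v/\sqrt{v^2+d}\le d$ for $d>0$, it loses at most $\gamma$ by~\eqref{eq:loss}.
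\end{proof}

In checking~\eqref{eq:crit} we split a trajectory into phases according to the value of $d$. Incomplete sampling periods contribute $O(\tau)$ per phase, and we do not mention them again.

\subsection{A staircase controller}
By~\eqref{eq:loss}, braking early at distance $d$ from the curve is affordable for a time $\varepsilon/d$. So an accuracy of $\sqrt\varepsilon$ is enough along most of the curve, provided that more accurate corners occur at suitably long intervals. We place them so that a corner that needs more digits of the slope needs fewer digits of the position.

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
For a large integer $k$ put
\[
h=2^{-2k},\qquad\delta=2^{-3k},\qquad\tau=\eta=\delta^2.
\]
For $q\ge0$, \emph{column} $q$ is the part of $X$ with $y_q-h\le x<y_q$, where $y_q=-1-qh$. Let $v_q$ be the least multiple of $\eta$ that is greater than $\psi(y_q)$. Then $v_0=1+\eta$, $v_q<8$ and $0<v_{q+1}-v_q\le h$.

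Put $\theta_q(0)=0$. For $1\le i\le2^k$, let $2^j$ be the largest power of two dividing $i$, and put
\[
\alpha_{q,j}=2^{-k-j}\bigl\lceil2^{k+j}(v_q+h)\bigr\rceil,\qquad\theta_q(i)=\alpha_{q,j}\,i\delta.
\]
Every $\theta_q(i)$ is a multiple of $h^2$. The corners of the staircase are the points
\[
z_{q,i}=(y_q-\theta_q(i),\ v_q+i\delta).
\]
A cell of column $q$ has \emph{index} $i$ if it lies between the heights $v_q+(i-1)\delta$ and $v_q+i\delta$. It receives $+1$ if $i\le0$, or if $1\le i\le2^k$ and it lies to the left of $z_{q,i}$. All other cells with $v\ge1$ receive $-1$.

\emph{Time lost.} We have
\[
d(z_{q,i})=d(y_q,v_q)+i\delta\,(\alpha_{q,j}-v_q-i\delta/2),\qquad-8\eta\le d(y_q,v_q)\le0.
\]
Therefore $-8\eta\le d(z_{q,i})\le2\delta2^{-j}$ for $i\ge1$. Since $d$ decreases in both $x$ and $v$, the input $+1$ is selected only where $d\ge-8\eta$. So the first two hypotheses of Lemma~\ref{lem:crit} hold. Moreover $1+u\le-\dot d$, so the second integral in~\eqref{eq:crit} is $O(\eta)$.

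Let $0\le i\le2^k$, and consider a cell that lies below $v_{q+1}$ and between the heights $v_q+(i-1)\delta$ and $v_q+i\delta$. If it is to the left of $z_{q,i}$, it receives $+1$: either it is in column $q$, or it has index at most zero in a column further left. Consequently a state $(x,v)$ of such a cell accelerates whenever
\begin{equation}\label{eq:ledge}
d(x,v)>d(z_{q,i})+8(v_q+i\delta-v).
\end{equation}
Put $D_{-1}=10\delta$, $D_j=2\delta2^{-j}+8\eta$ for $0\le j\le k$, and $D_{k+1}=8\eta$. By~\eqref{eq:ledge}, the controller never brakes while $d>D_{-1}$.

Now let $0\le j\le k+1$. Consider the horizontal lines of cells just below the heights $v_q+i\delta\le v_{q+1}$, where $0\le i\le2^k$ and $2^j\mid i$. They are at most $2^j\delta$ apart, and by~\eqref{eq:ledge} all their states with $d>D_j$ accelerate. The velocity changes by exactly one cell per period, so it cannot fall through such a line while $d>D_j$.

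During the phase $D_j<d\le D_{j-1}$, the net decrease of $v$ is thus $O(2^j\delta)$. The time spent accelerating is at most $D_{j-1}$, because $\dot d\le-2$ during that time. Hence the time spent braking is $O(2^j\delta)$, and the phase contributes $O(D_{j-1}2^j\delta)=O(\delta^2)$ to~\eqref{eq:crit}. The phase $0<d\le8\eta$ contributes $O(\eta)$. So the controller is $O(k\delta^2)$-optimal.

\emph{Switching length.} Since $\theta_q(i)=v_qi\delta+O(\delta)$, the staircase in the square $[y_q-h,y_q]\times[v_q,v_q+h]$ has length $O(h)$. Consecutive squares touch, so the staircases and the sides of these squares form a connected set of bounded length. This set, its mirror image and a bounded number of segments cover $\partial G$. Hence $\Lambda(K)=O(1)$.

\emph{Size.} Call a digit of $x$ or $v$ \emph{leading} if its weight is at least $h$. We describe an automaton for the half-plane $v\ge1$. The rest of $X$ changes the size by a constant factor, and the input bits are read last.

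First read the leading digits of $x$, and then those of $v$. With $O(4^k)$ states, the automaton either decides the input or identifies one of the at most two $h$-squares of column $q$ that meet the heights $[v_q,v_q+h]$.

Next read the other digits of $v$, starting from the \emph{least} significant. Let $\hat v$ be the lower edge of the cell with the unread digits set to zero, and put $\hat\imath=\lfloor(\hat v-v_q)/\delta\rfloor+1$. At the end, $\hat\imath$ is the index $i$. The digits of weight below $\delta$ affect $\hat\imath$ only through one borrow bit. For $0\le l<k$, the digit of weight $2^l\delta$ adds $0$ or $2^l$ to $\hat\imath$.

As long as the result is divisible by $2^{l+1}$, it is determined by the square and the borrow bit. If this first fails at $l=j$, then $2^j$ is the largest power of two dividing $i$. At that moment the automaton forgets the square and retains only $(j,\alpha_{q,j},\hat\imath)$. There are $O(2^{k+j})$ values of $\alpha_{q,j}$. There are $O(2^{k-j})$ values of $\hat\imath$, since it remains a multiple of $2^j$ of modulus $O(2^k)$. So $O(k4^k)$ states suffice.

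Finally, if the input is still undecided, compare the other digits of $x$ with $h-\theta_q(i)$. This is a multiple of $h^2$ of modulus $O(h)$, so $O(4^k)$ states suffice.

There are $O(k)$ digits, so $|K|=O(k^24^k)$. It remains to take the least admissible $k$ for which the bound $O(k2^{-6k})$ on the time lost is at most $\varepsilon$.
\end{proof}

\subsection{A controller that computes in the plant}
We use Barrington's theorem~\cite{Barrington}. It states that a Boolean function with a fan-in two circuit of depth $s$ is computed by a program of length at most $4^s$. Each instruction selects one of two permutations of five points according to one variable. The product is the identity if the function is $0$, and a fixed $5$-cycle if it is $1$.

Apply this to the negation of a function $f$ and factor the permutations. We obtain $O(4^s)$ instructions of the form ``if a given variable has a given value, apply a given transposition''. They act on a register with values $0,\dots,4$. Started at $0$, the register ends at $0$ exactly when $f=1$.

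\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
Let $\lambda=2^{-k}$ with $k\ge8$. Let $f=1$ on a $\lambda$-square if $d>0$ at its upper right corner, and $f=0$ otherwise. This function of $O(k)$ digits requires one squaring, additions and a comparison, so it has circuits of depth $O(\log k)$. Take a program for it as above, with instructions numbered $0,\dots,L-1$, where $L=k^{O(1)}$. Let $P$ be the power of two in $[L/\lambda,2L/\lambda)$, and put
\[
\eta=\lambda^2/P,\qquad\tau=10\eta.
\]
Write the velocity index of a cell as $\lfloor(v+32)/\eta\rfloor=10s+\ell$ with $0\le\ell\le9$. We call $\ell$ the \emph{lane} and $j=s\bmod P$ the \emph{counter}. An input $u$ changes the index by exactly $10u$, so we may specify inputs as moves of length at most ten. The inputs $\pm1$ preserve the lane.

\emph{The rules.} Let $Z_1$ and $Z_2$ be the unions of the $2^{-8}$-squares of $X\cap\{v\ge1\}$ that meet $\{d\le-3/2\}$ and $\{d\le-1\}$, respectively. Then $d<-1$ on $Z_1$ and $d<-1/2$ on $Z_2$. The first applicable rule below is used.
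\begin{enumerate}
\item[R1.] On $Z_1$, apply $-1$.
\item[R2.] On $Z_2$, apply $-1$ in lanes $7$ and $8$. Otherwise descend to the nearest index in lane $7$.
\item[R3.] On $Z_+$, ascend to the next index in lane $6$.
\item[R4.] If $\ell\le5$ and $j<L$, let instruction $j$ have the transposition $(\ell_1\,\ell_2)$, with $\ell_1<\ell_2$. Move $(s,5)$ to $(s+1,\ell_2)$. If the condition of the instruction holds in the current cell, move $(s,\ell_1)$ to $(s,5)$ and $(s,\ell_2)$ to $(s+1,\ell_1)$. In all other cases apply $+1$.
\item[R5.] If $\ell=0$ and $j=L$, move to $(s,6)$.
\item[R6.] If $\ell\in\{6,8\}$ and $j=0$, move to $(s,0)$. If $\ell=7$ and $j=P-1$, move to $(s,8)$.
\item[R7.] Apply $+1$ in lane $6$ and $-1$ in lanes $7$ and $8$. From any other lane move to $(s,7)$.
\end{enumerate}
Thus lanes $0$ to $5$ run the program, lane $6$ remembers a decision to accelerate, and lanes $7$ and $8$ remember a decision to brake. The first two hypotheses of Lemma~\ref{lem:crit} hold by R3 and R1.

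\emph{Time lost.} Cut a trajectory in $H'$ into \emph{rounds} at its visits to $(j,\ell)=(0,0)$. The computation that opens a round takes at most $2L+1$ steps. It starts at an index divisible by $2P$ and raises the index by less than $2P$. As $2P\eta$ divides $\lambda$, the velocity crosses no multiple of $\lambda$ meanwhile. Call the round \emph{spoiled} if $x$ crosses a multiple of $\lambda$ during the computation. Since $x$ increases within $[-24,1]$, only $O(1/\lambda)$ rounds are spoiled. In the others, the computation sees a single $\lambda$-square.

Consider the phase $d>10\lambda$, in which $f=1$ and neither R1 nor R2 applies. Call a step \emph{wrong} if $u\ne+1$. The index at $v=1$ is $33P/\lambda^2$, which is divisible by $2P$ but not by $5$. So $L<j<P-1$ on $Z_+$, and R3 does not interfere with R4--R6. A complete unspoiled round computes $f$ and then stays in lane $6$. It has $\Omega(P)$ steps, of which $O(L)$ are wrong. From any position the next round begins within $O(P)$ steps, so a spoiled or incomplete round has $O(P)$ wrong steps.

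Consider the phase $-1<d<-2\tau$, in which $f=0$ and neither R1 nor R3 applies. Now call a step wrong if $u\ne-1$. An unspoiled round enters lane $7$ within $O(L)$ steps. To be completed, it must change to lane $8$ at $j=P-1$ and then descend to $j=0$. So a complete unspoiled round again has $\Omega(P)$ steps, of which $O(L)$ are wrong. Any other round spends at most $P$ steps in lane $6$, and so has $O(P)$ wrong steps.

Each phase has $O(1/\tau)$ steps. In both phases the wrong steps therefore last
\[
O\Bigl(\frac{L\tau}{P\tau}+\frac{P\tau}{\lambda}\Bigr)=O(\lambda)
\]
in total. The phase $0<d\le10\lambda$ contributes $O(\lambda)$ to~\eqref{eq:crit}, whatever the inputs. The phase $-2\tau\le d\le0$ contributes at most $2\tau$, since $1+u\le-\dot d$. Once $d\le-1$, only R1 and R2 apply, and at most one step has $u\ne-1$. So the controller is $O(\lambda)$-optimal for large $k$.

\emph{Size.} The automaton first reads the last $\log(2P)$ digits of the velocity index. It retains their value only if that value is below $10(L+1)$ or at least $2P-10$, which takes $O(L)$ states. This tells it which digit, if any, R4 may query.

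It then reads the other digits. It retains the queried digit and a bounded amount of information locating the cell with respect to $Z_1$, $Z_2$ and $Z_+$. Throughout, it tracks the velocity index modulo $10$. Since $5$ and $2P$ are coprime, this determines $\ell$, decides whether $j\le L$ or $j=P-1$, and determines $j$ in those cases. The rules require nothing else. Hence $|K|=k^{O(1)}$, and we take $k=\log(1/\varepsilon)+O(1)$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Tabulating the optimal feedback}
Suppose that each cell receives the optimal input at its center. On the square $Q$, this is the exact digitization of $\varphi_\theta$ with $\theta=(\frac12,\frac12)$ and $N=1/\eta$, up to the input chosen on the curve. No center lies on the curve: the relation $-2x=1+v^2$ fails when $x$ and $v$ are odd multiples of $\eta/2$.

On the grid $\eta=2^{-6k}$ of the staircase controller, Theorem~\ref{thm:curve} therefore gives at least $16^k/k^{O(1)}$ nodes in every order. The staircase has $O(k^24^k)$ nodes and loses only $O(k\eta)$ units of time. No reordering of the tabulated feedback can achieve this saving.

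\subsection{Integer multiplication}

\begin{corollary}
Every BDD for the most significant bit of the product of two $n$-bit integers has size at least $2^{2n/3}/n^{O(1)}$.
\end{corollary}

\begin{proof}
By setting at most two low digits of each factor to zero, we may assume that $3$ divides $n-2$. Put $N=2^{n-2}$. Restrict the factors to $2^n-1-p_1$ and $2^{n-1}+p_2$ with $0\le p_1,p_2<N$, which only fixes and complements digits. The bit of weight $2^{2n-1}$ vanishes exactly when $p_2\le\varphi(p_1)$, where
\[
\varphi(s)=\frac{2^{2n-1}-1/2}{2^n-1-s}-2^{n-1}.
\]
For large $n$, this function maps $[0,N]$ into $[0,N)$ and satisfies~\eqref{eq:curved} with $c=1/5$. Apply Theorem~\ref{thm:curve}.
\end{proof}

\section{Discussion}\label{sec:disc}

For the double integrator of~\cite{MT}, the storage needed by an $\varepsilon$-optimal controller of bounded switching length has exponent $1/3$. This exponent is the product of two others. Time-optimality requires the curve to be known to accuracy $\varepsilon^{1/2}$ on average, and a BDD pays the power $2/3$ of the resolution for a curved boundary.

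Without a bound on the switching length, the size drops to polylogarithmic. By Theorem~\ref{thm:main}(1), every controller that small has switching length at least $1/\varepsilon$, up to logarithmic factors. Minimizing BDD size alone thus favors highly oscillatory feedback laws.

Three questions remain open. We do not know whether the bound $(\Lambda\varepsilon)^{-1/3}$ is sharp for intermediate $\Lambda$. Both constructions are analyzed on the exact sampled plant, and we do not claim that the worst-case bound computed on a nondeterministic abstraction certifies them. Finally, we do not know whether robustness to measurement errors of size $\varepsilon$ can replace bounded switching length in the lower bound.

\begin{thebibliography}{99}

\bibitem{dt} P. Ashok, M. Jackermeier, P. Jagtap, J. K\v ret\'insk\'y, M. Weininger and M. Zamani, \emph{dtControl: decision tree learning algorithms for controller representation}, arXiv:2002.04991.

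\bibitem{Barrington} D. A. Barrington, \emph{Bounded-width polynomial-size branching programs recognize exactly those languages in $NC^1$}, J. Comput. System Sci. 38 (1989).

\bibitem{B08} B. Bollig, \emph{On the OBDD complexity of the most significant bit of integer multiplication}, ECCC report TR08-056, 2008.

\bibitem{B11} B. Bollig, \emph{Larger lower bounds on the OBDD complexity of integer multiplication}, Inform. and Comput. 209 (2011).

\bibitem{BG} B. Bollig and M. Gill\'e, \emph{Randomized OBDDs for the most significant bit of multiplication need exponential space}, Inform. Process. Lett. 111 (2011).

\bibitem{BK} B. Bollig and J. Klump, \emph{New results on the most significant bit of integer multiplication}, Proc. ISAAC 2008.

\bibitem{Bryant} R. E. Bryant, \emph{On the complexity of VLSI implementations and graph representations of Boolean functions with application to integer multiplication}, IEEE Trans. Comput. 40 (1991).

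\bibitem{DG} G. Delimpaltadakis and G. Gleizer, \emph{An information theory of finite abstractions and their fundamental scalability limits}, arXiv:2512.03977.

\bibitem{Girard} A. Girard, \emph{Low-complexity quantized switching controllers using approximate bisimulation}, arXiv:1209.4576.

\bibitem{MT} M. Mazo Jr and P. Tabuada, \emph{Symbolic approximate time-optimal control}, arXiv:1004.0763.

\bibitem{Pontryagin} L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze and E. F. Mishchenko, \emph{The Mathematical Theory of Optimal Processes}, Interscience, 1962.

\bibitem{RR} G. Reissig and M. Rungger, \emph{Symbolic optimal control}, arXiv:1709.07333.

\bibitem{Wegener} I. Wegener, \emph{Branching Programs and Binary Decision Diagrams}, SIAM, 2000.

\bibitem{Wits} H. S. Witsenhausen, \emph{A counterexample in stochastic optimum control}, SIAM J. Control 6 (1968).

\bibitem{Woelfel} P. Woelfel, \emph{New bounds on the OBDD-size of integer multiplication via universal hashing}, ECCC report TR00-046, 2000.

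\bibitem{ZVM} I. S. Zapreev, C. Verdier and M. Mazo Jr, \emph{Optimal symbolic controllers determinization for BDD storage}, arXiv:1803.07369.

\end{thebibliography}

\end{document}
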